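\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\Tf}{\Theta_{\rm frob}}
\newcommand{\Ts}{\Theta_{\rm scale}}
\newcommand{\Tn}{\Theta_{\rm norm}}

\title{\bf Measuring the Dissimilarity of Matched Networks:\\ Sharp Rates for Random Dot Product Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two networks on the same $n$ nodes can be compared through the Frobenius distance between their probability matrices, taken either directly (equality) or after dividing each matrix by its Frobenius norm (scaling). Existing tests ask whether this distance is zero. We ask how accurately it can be measured. For random dot product graphs of dimension at most $d$, with inner products at most $\delta/n$ and $\delta\ge(\log n)^{2+\epsilon}$, the minimax error in estimating $\|P\|_F^2$ or $\|P_1-P_2\|_F^2$ is of exact order
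\[
\delta\,\min\Big\{\frac{d}{\log^4(ed)},\ \frac{\sqrt\delta}{\log^2\delta}\Big\}.
\]
Although these functionals are quadratic, their rates are of the kind found for non-smooth ones. Refuting equality is far easier: the optimal squared separation is $\delta\min\{d^{1/3},\delta^{1/4}\}$. We determine the whole trade-off between these extremes, including its logarithmic factors, by finding the smallest dissimilarity that can be told apart from a given tolerance. The results cover equality and scaling, allow very different densities in the scaling problem, and need no eigengap condition.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $A_1$ and $A_2$ be the adjacency matrices of two simple undirected networks on the nodes $1,\dots,n$. The entries $A_k(i,j)$, for $i<j$ and $k=1,2$, are independent Bernoulli variables with means $P_k(i,j)$. Each network is observed once.

\citet{bhadra} call the networks similar if $\tau(P_1)=\tau(P_2)$, where $\tau(P)=P$ in the \emph{equality} problem and $\tau(P)=P/\|P\|_F$ in the \emph{scaling} problem. They test this hypothesis by bootstrapping $\|\tau(\hat P_1)-\tau(\hat P_2)\|_F$. This statistic is a plug-in estimate of the population dissimilarity $\|\tau(P_1)-\tau(P_2)\|_F$, and in the scaling case it contains a plug-in estimate of the normalizing constant $\|P\|_F$. Our question is how well these population quantities can be estimated by any method.

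Their analysis of the Aarhus data shows why one would want to know. The test of scaling separates the leisure layer from the Facebook layer, but it separates neither from the coauthor layer. Exact proportionality is transitive, so the three decisions cannot all be right. What is needed is a statement of how far apart the layers are, or a test that tolerates a stated amount of dissimilarity.

The obstacle is that one Bernoulli$(p)$ variable gives no unbiased estimate of $p^2$. The number of shared edges estimates $\tr(P_1P_2)$, and cycles of length $3,4,\dots$ estimate $\tr P^3,\tr P^4,\dots$. A simple graph has no cycles of length two, so $\|P\|_F^2=\tr P^2$ must be extrapolated from the higher moments.

We find the cost of this extrapolation, up to constants, under the random dot product graph (RDPG) model. Theorem~\ref{thm:est} gives the minimax rate of estimation, and Theorem~\ref{thm:test} gives the optimal separation at each tolerance. Table~\ref{tab} shows two regimes. The upper bounds use a spectral pilot estimate for the strong eigenvalues and a Chebyshev combination of cycle sums for the weak ones. The lower bounds exchange one latent coordinate at a time between two priors whose third and subsequent moments agree to high order.

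\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & $d\le\sqrt\delta$ & $d$ unrestricted\\ \hline
Testing $P_1=P_2$ (Theorem~\ref{thm:test}) & $d^{1/3}\delta$ & $\delta^{5/4}$\\
Estimating $\|P_1-P_2\|_F^2$ or $\|P\|_F^2$ (Theorem~\ref{thm:est}) & $d\,\delta/\log^4(ed)$ & $\delta^{3/2}/\log^2\delta$\\
Known spectral bound on $\|\hat P-P\|_F^2$ & $d\,\delta$ & $\delta^{3/2}$\\ \hline
\end{tabular}
\caption{\small Rates on the scale of the squared Frobenius norm, for latent dimension $d$ and degree scale $\delta$. For the scaling problem, divide the first two rows by $\delta^2$, where $\delta$ refers to the sparser network.}\label{tab}
\end{table}

Earlier work on matched networks has concentrated on exact null hypotheses. \citet{tang} and \citet{bhadra} prove consistency under the RDPG model with fixed dimension and an eigengap. \citet{ghosh} show that, without a model, a single pair of networks does not permit testing in Frobenius norm. They and \citet{auerbach} give tests with power against separation in operator norm. \citet{jin} obtain the optimal phase transition for mixed-membership models with a fixed number of communities, using signed four-cycles. \citet{brahma} test equality of subspaces, and \citet{dan} studies entrywise norms when many networks are observed. The work closest to ours is \citet{mao}, who find the critical dimension for distinguishing one random geometric graph with a smooth or linear kernel from an Erd\H{o}s--R\'enyi graph. Their threshold corresponds to our lower bound at zero tolerance (Remark~\ref{rem:zero}). To our knowledge, the estimation rate, the rates at positive tolerance, and the upper bound over arbitrary pairs of RDPGs are new.

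Our methods draw on the literature on functional estimation. The pairing of polynomial approximation with moment matching comes from \citet{lepski} and \citet{cailow}, and our use of Chebyshev extrapolation follows \citet{wuyang}. \citet{kv17} and \citet{khetan} estimate spectral moments by cycle sums, and \citet{kv18} recover a missing low moment from higher ones in regression. The role of cycles in network likelihood ratios is known from \citet{mns} and \citet{banerjee}. Trade-offs between tolerance and separation were found for discrete distributions by \citet{canonne} and for Gaussian models by \citet{kania}. In the Gaussian sequence model, the latter authors find an intermediate regime for the $\ell_1$ norm and none for $\ell_2$. For networks, such a regime occurs in $\ell_2$ itself.

Section~\ref{sec:method} sets up the problem and the procedures. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. Complete proofs follow in the supplementary materials.

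\section{Problem statement and methodology}\label{sec:method}

For $2\le d\le n$ and $\delta\le n$, define the model class
\[
\mathcal P(d,\delta)=\big\{P=XX^T:\ X\in\mathbb R^{n\times d},\ 0\le P(i,j)\le\delta/n\ \text{ for all } i,j\big\}.
\]
The bound includes the diagonal, so this is the usual RDPG with bounded latent positions and sparsity factor $\delta/n$. Taking $d=n$ leaves the dimension unrestricted. We suppose that $P_k\in\mathcal P(d,\delta_k)$ for known $\delta_1\ge\delta_2$, with $\delta_1=\delta_2$ in the equality problem. Put
\[
\delta=\delta_2,\quad s=\sqrt\delta,\quad \kappa=\min(d,s),\quad \bar A_k=(\delta/\delta_k)A_k,\quad \bar P_k=(\delta/\delta_k)P_k .
\]
We express the three targets in a common unit:
\[
\Tn=\frac{\|P_2\|_F^2}{\delta},\qquad
\Tf=\frac{\|P_1-P_2\|_F^2}{\delta},\qquad
\Ts=\delta\,\Big\|\frac{P_1}{\|P_1\|_F}-\frac{P_2}{\|P_2\|_F}\Big\|_F^2 .
\]
Each lies in $[0,2\delta]$. We fix $b\in(0,1/4]$, and in the scaling problem we assume $\|P_k\|_F\ge b\delta_k$.

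The idea is as follows. The noise has spectral norm of order $s$, so eigenvectors with eigenvalues well above $s$ can be estimated and projected out. The other eigenvalues have the form $sx$ with $x$ bounded and nonnegative. We approximate $x^2$ by a polynomial of degree $2K$ whose terms all have degree at least three. Since $0$ is an endpoint of the range of $x$, the error is only of order $K^{-4}$ per eigenvalue. The sampling error of the cycle sums grows exponentially in $K$, so $K$ is taken to be logarithmic.

\subsection{The pilot estimator}

Assign the nodes independently and uniformly to three groups $V_1,V_2,V_3$. Let $U$ be one of the six sets $V_a$, $V_a^c$, and let $W=U^c$. Put $\varsigma(V_a^c)=1$ and $\varsigma(V_a)=-1$. Counting the blocks that contain a given pair of nodes shows that every $n\times n$ matrix $S$ satisfies
\begin{equation}\label{eq:split}
\|S\|_F^2=\sum_U\varsigma(U)\|S_{UU}\|_F^2 .
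\end{equation}

Let the \emph{reference network} $B$ be $\bar A_1$, $\bar A_2$ or $(\bar A_1+\bar A_2)/2$, and let $S$ be the same combination of $\bar P_1$ and $\bar P_2$. Collect the eigenvalues of $B_{WW}$ that exceed $Ls$ in a diagonal matrix $\hat\Lambda$, with orthonormal eigenvectors $\hat V$. The Nystr\"om extension \citep{williams} to the block $U\times U$ is
\[
\hat S=F\hat\Lambda F^T,\qquad F=B_{UW}\hat V\hat\Lambda^{-1}.
\]
Let $\Pi$ be the orthogonal projection onto the column space of $F$. If no eigenvalue exceeds $Ls$, set $\hat S=\Pi=0$. Write
\[
Q=I-\Pi,\qquad M=(S_{UU}-\hat S)/s,\qquad \tilde M=(B_{UU}-\hat S)/s .
\]
The pilot $(\hat S,\Pi)$ uses no edge inside $U$. Also $QMQ=QS_{UU}Q/s$ is positive semidefinite. The constants $L$ above and $C_0$ below are the absolute constants of Lemma~\ref{lem:pilot}.

\subsection{The cycle statistic}

For $K\ge2$, let $\mathsf T_K$ be the Chebyshev polynomial of the first kind, and put
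\[
\phi(x)=\frac{1-\mathsf T_K(1-2x/C_0)}{2K^2x/C_0}=\sum_{j=0}^{K-1}\phi_jx^j,\qquad
G=Q\,\phi(QMQ)\,Q=\sum_{j=0}^{K-1}\phi_j\,Q(MQ)^j .
\]
Substituting $Q=I-\Pi$ gives $G=\sum_wg_w\,w(\Pi,M)$, a combination of words in two letters. The empty word has coefficient $\phi_0=1$. Hence, for symmetric $D$,
\begin{equation}\label{eq:Psi}
\Psi(D):=\|D\|_F^2-\tr(DGDG)=-\sum_{(w,w')\ne(\emptyset,\emptyset)}g_wg_{w'}\tr\big(D\,w(\Pi,M)\,D\,w'(\Pi,M)\big).
\end{equation}
Every product on the right has between $3$ and $4K$ factors, because the term with two factors has cancelled. Define the cycle sum
\[
\cyc(M_1,\dots,M_\ell)=\sum_{i_1,\dots,i_\ell\in U\text{ distinct}}M_1(i_1,i_2)M_2(i_2,i_3)\cdots M_\ell(i_\ell,i_1).
\]
For an observed matrix $\tilde D$, the statistic $\hat\Psi_U(\tilde D)$ is the right side of \eqref{eq:Psi} with $D$ replaced by $\tilde D$, $M$ by $\tilde M$, and each trace by the cycle sum of its factors. The degree will be chosen through
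\[
K(x)=2+\big\lfloor \log x/(8\log C_2)\big\rfloor,\qquad x\ge1,
\]
where $C_2$ is the constant of Lemma~\ref{lem:cycle}.

\subsection{Estimators and tests for equality and scaling}

To estimate $\|\bar P_k\|_F^2$, take $B=\bar A_k$ and $K=K(\kappa)$, and set
\begin{equation}\label{eq:rho}
\hat R_k=\sum_U\varsigma(U)\Big[\sum_{i\ne j\in U}\hat S(i,j)\{2B(i,j)-\hat S(i,j)\}+\delta\,\hat\Psi_U(\tilde M)\Big].
\end{equation}
With $\hat I=\tr(\bar A_1\bar A_2)$, the estimators are
\begin{equation}\label{eq:est}
\hat\Theta_{\rm norm}=\frac{\hat R_2}\delta,\qquad
\hat\Theta_{\rm frob}=\frac{\hat R_1+\hat R_2-2\hat I}{\delta},\qquad
\hat\Theta_{\rm scale}=2\delta\Big(1-\frac{\hat I}{(\hat R_1\hat R_2)^{1/2}}\Big).
\end{equation}
In the last formula, $\hat R_k$ is first truncated to $[b^2\delta^2,\delta^2]$ and $\hat I$ to $[0,\delta^2]$.

To test $\Theta\le u$ for a tolerance $u\ge0$, let $\bar u=\max(u,1)$, and take $B=(\bar A_1+\bar A_2)/2$ and $K=K(\bar u)$. Let $\mathcal L=\{1\}$ for equality and $\mathcal L=[b,1/b]$ for scaling. The test statistic is
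\begin{equation}\label{eq:test}
T_u=\min_{\lambda\in\mathcal L}\ \sum_{U\in\{V_1^c,V_2^c,V_3^c\}}\hat\Psi_U(\tilde D_\lambda),\qquad \tilde D_\lambda=(\bar A_2-\lambda\bar A_1)_{UU}/s .
\end{equation}
It does not use $d$. Algorithm~1 collects the steps.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1:} Estimating and testing dissimilarity\\
\textbf{Input:} $A_1,A_2$; degree scales $\delta_1,\delta_2$; a dimension bound $d$ or a tolerance $u$.
\begin{enumerate}\itemsep0pt
\item Split the nodes at random into $V_1,V_2,V_3$.
\item For each $U$ and each reference network, compute the pilot $(\hat S,\Pi)$.
\item Evaluate the cycle sums inside $U$ and combine them as in \eqref{eq:Psi}.
\item To estimate, return \eqref{eq:est}. To test, reject if $T_u>C_*\bar u$, with $C_*$ as in Theorem~\ref{thm:test}.
\end{enumerate}
\end{minipage}}
\end{center}

\section{Theoretical results}\label{sec:theory}

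The parameter space consists of all pairs $(P_1,P_2)$ satisfying the following conditions.
\begin{itemize}
\item[(C.1)] $P_k\in\mathcal P(d,\delta_k)$, where $2\le d\le n$ and $\delta=\delta_2\le\delta_1\le n$. For $\Tf$, also $\delta_1=\delta_2$.
\item[(C.2)] $\delta\ge(\log n)^{2+\epsilon}$ for a fixed $\epsilon>0$.
\item[(C.3)] For $\Ts$ only, $\|P_k\|_F\ge b\delta_k$ for $k=1,2$.
\end{itemize}
Condition (C.2) is the degree condition of \citet{tang} and \citet{bhadra}. Condition (C.3) says that $\delta_k$ is the true degree scale. Eigenvalues may be arbitrarily small or close together, and $\delta_1/\delta_2$ may diverge. In both theorems, $\alpha\in(0,1/2)$ is fixed and the positive constants $c,C,C_*,n_0$ depend only on $\alpha$, $\epsilon$ and $b$.

\subsection{Estimation of the dissimilarity}

Define
\[
\Xi=\min\Big\{\frac d{\log^4(ed)},\ \frac{\sqrt\delta}{\log^2\delta}\Big\}.
\]

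\begin{theorem}\label{thm:est}
Let $\Theta$ be $\Tn$, $\Tf$ or $\Ts$. Under (C.1)--(C.3), the following hold for $n\ge n_0$.
\begin{itemize}
\item[(a)] The estimator \eqref{eq:est} satisfies $\sup_{P_1,P_2}\PP(|\hat\Theta-\Theta|>C\,\Xi)\le\alpha$.
\item[(b)] Every estimator $\tilde\Theta$ satisfies $\sup_{P_1,P_2}\PP(|\tilde\Theta-\Theta|>c\,\Xi)>\alpha$.
\end{itemize}
In the same sense, the minimax rate for estimating $\Tf^{1/2}$ or $\Ts^{1/2}$ is $\Xi^{1/2}$.
\end{theorem}

\begin{remark}
Singular value thresholding achieves $\|\hat P-P\|_F^2=O_p(\kappa\delta)$ \citep{chatterjee,klopp}. The resulting plug-in statistic therefore estimates $\|P_1-P_2\|_F$ to within $O_p(\sqrt{\kappa\delta})$. By Theorem~\ref{thm:est}, the best possible improvement on this bound is a factor of order $\log^2(ed)$ when $d\le\sqrt\delta$, and of order $\log\delta$ when $d=n$.
\end{remark}

\begin{remark}
The growth of $\Xi$ is due entirely to observing each edge once. Given independent replicates $A_1',A_2'$, the statistic $\tr\{(A_1-A_2)(A_1'-A_2')\}/\delta$ estimates $\Tf$ with bias at most $1$ and variance at most $8$, for every $d$.
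\end{remark}

\subsection{Tests of equality and scaling with a tolerance}

For $u\ge1$ define
\[
\psi(u)=u+\min\Big\{\Big(\frac{d\,u^2}{\log^4(eu)}\Big)^{1/3},\ \Big(\frac{\sqrt\delta\,u}{\log^2(eu)}\Big)^{1/2}\Big\},
\]
and let $\psi(u)=\psi(1)$ for $0\le u<1$.

\begin{theorem}\label{thm:test}
Let $\Theta$ be $\Tf$ or $\Ts$. Under (C.1)--(C.3), the following hold for $n\ge n_0$ and all $0\le u\le\delta/16$.
\begin{itemize}
\item[(a)] The test that rejects when $T_u>C_*\bar u$ has both error probabilities at most $\alpha$, uniformly over
\[
H_0:\Theta\le u\qquad\text{and}\qquad H_1:\Theta\ge C\psi(u).
\]
\item[(b)] For every test of $H_0:\Theta\le u$ against $H_1:\Theta\ge c\,\psi(u)$, the two maximal error probabilities sum to more than $2\alpha$.
\end{itemize}
\end{theorem}

Thus a bounded tolerance costs only a constant factor. For $1\ll u\ll\Xi$, the alternative must exceed the tolerance by a diverging factor. A constant factor suffices once $u$ reaches the order of $\Xi$.

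\begin{remark}\label{rem:zero}
At $u=0$ the optimal separation is $\Theta\asymp\min\{d^{1/3},\delta^{1/4}\}$, and our test attains it without knowing $d$. For comparison, the operator norm condition $\|P_1-P_2\|\gg\sqrt\delta$ is guaranteed by $\Tf\gg\min\{d,\delta^{1/2}\}$. In the four-cycle test of \citet{jin}, the signal $\tr(P_1-P_2)^4$ must exceed the noise level $\delta^2$, which for $d$ eigenvalues of equal magnitude means $\Tf\gg d^{1/2}$. Our gain comes from the signed triangles \citep{bubeck} in \eqref{eq:Psi}, which have two edges from the difference of the networks and one from their sum.

For one graph with uniform spherical latent positions and kernel $p+r\langle x,y\rangle$, \citet[Theorem 3]{mao} find the critical dimension $(nr^2/p)^{3/4}$. In our units this is $\Tf\asymp d^{1/3}$, so the exponent in part (b) at $u=0$ is theirs. Our proof is different, and part (a) shows that no pair of RDPGs is harder.
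\end{remark}

\begin{remark}\label{rem:indef}
Positive semidefiniteness is essential for the exponent $1/3$. Suppose that $\mathcal P(d,\delta)$ is enlarged to all symmetric matrices of rank at most $d$ with entries in $[0,\delta/n]$, where $d\le\delta^{2/3}$. Then testing equality requires $\Tf\ge c\sqrt d$. This is proved in Section~\ref{sec:indef}.
\end{remark}

\begin{remark}
Exchanging the hypotheses in Theorem~\ref{thm:test} gives an optimal test for \emph{certifying} similarity. In particular, no valid $1-\alpha$ upper confidence bound for $\Theta$ can lie below $c\psi(u)$ with probability $1-\alpha$ at every pair with $\Theta\le u$. The theorem also supplies an attainable separation condition for the test of scaling. As stated, Theorem 3.8 of \citet{bhadra} asks that $\|\tau(P_1)-\tau(P_2)\|_F$ diverge, whereas this quantity is at most $\sqrt2$.
\end{remark}

\section{Discussion}\label{sec:disc}

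When the latent dimension is large, showing that two matched networks differ is polynomially easier than measuring how much they differ. Weak latent coordinates cannot be recovered one by one. They reveal their presence through triangles, but their contribution to the Frobenius norm has to be extrapolated from longer cycles.

The procedures here are designed to establish rates, and we report no numerical study. Their constants are not optimized, and the degree scales are taken as known. Direct evaluation of the cycle sums takes $n^{O(K)}$ operations, which is polynomial for bounded tolerance and quasi-polynomial in general. A resampling calibration of $T_u$ would be a useful step toward practice.

We have not determined the sharp rates for indefinite low-rank models, for degrees below (C.2), or for layers with dependent edges. In the last case the number of shared edges is a biased estimate of $\tr(P_1P_2)$, so that term would also have to be extrapolated.

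\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary materials}\end{center}

Throughout, $n$ is large, $o(1)$ terms are uniform over the parameter space, and $c,C$ may change from line to line. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $M^\circ$ for $M$ with its diagonal set to zero. Note that $\log n\le s\le\sqrt n$. We use three published facts.
\begin{itemize}
\item[(F1)] \citep[Theorem 5.2]{lei} If $A$ is an adjacency matrix with independent edges of probability at most $\delta'/n$, and $\delta'\ge\log n$, then $\|A-\E A\|\le C\sqrt{\delta'}$ with probability at least $1-1/n$, for an absolute constant $C$.
\item[(F2)] \citep[Theorem 6.10]{blm} A convex $1$-Lipschitz function $f$ of independent $[0,1]$-valued variables satisfies $\PP(f>\E f+x)\le e^{-x^2/2}$.
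\item[(F3)] \citep[Theorems 1.1 and 1.4]{tropp} Let $X_i$ be independent symmetric $p\times p$ matrices of norm at most $R$. If they are centered and $\|\sum\E X_i^2\|\le v$, then $\PP(\|\sum X_i\|\ge x)\le2p\exp\{-x^2/(2v+2Rx/3)\}$. If they are positive semidefinite and $\|\sum\E X_i\|\le1$, then $\PP(\|\sum X_i\|\ge x)\le p(e/x)^{x/R}$ for $x\ge e$.
\end{itemize}

\section{Proofs of the upper bounds}

Call a matrix $Z$ with rows $z_i$, $i\in U$, and at most $2n$ columns a \emph{frame} if
\[
\|Z\|\le1,\qquad\|Z\|_F^2\le\kappa,\qquad\max_i\|z_i\|^2\le1/s .
\]
A symmetric matrix is \emph{regular} for $Z$ if it equals $Z\Gamma Z^T$ with $\|\Gamma\|\le C_0$. Let $\mathcal F_U$ be generated by the split and by the entries of $A_1,A_2$ outside $U\times U$. Let $\mathcal E_U\in\mathcal F_U$ be the event that $M$ and $\Pi$ are regular for a common frame. On $\mathcal E_U$,
\begin{equation}\label{eq:M}
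\|M\|\le C_0,\qquad\|M\|_F^2\le C_0^2\kappa,\qquad\|M-M^\circ\|_F^2\le C_0^2\sum_i\|z_i\|^4\le C_0^2 .
\end{equation}

\begin{lemma}\label{lem:pilot}
There are absolute constants $L,C_0\ge1$ for which $\PP(\mathcal E_U)=1-o(1)$.
\end{lemma}

\begin{proof}
The matrix $S$ has rank at most $2d$ and trace at most $\delta$. Write $S=XX^T$, where $X$ has at most $n$ columns. Put $\Sigma=X^TX+sI$ and $Y=X\Sigma^{-1/2}$, so that $S=Y\Sigma Y^T$ and $Y^TY=I-s\Sigma^{-1}$. If $y_i$ are the rows of $Y$ and $\mu_j$ the eigenvalues of $S$, then
\[
\|Y\|\le1,\qquad\|y_i\|^2\le\frac{S(i,i)}s\le\frac sn\le\frac1{\sqrt n}\le\frac1s,\qquad\|Y\|_F^2=\sum_j\frac{\mu_j}{\mu_j+s}\le2\kappa .
\]

\emph{The split.} Each node lies in $U$ independently, with probability $1/3$ or $2/3$. By (F3) with $R=v=n^{-1/2}$, with probability $1-o(1)$ we have
\[
Y_U^TY_U\succeq\tfrac13Y^TY-\tfrac1{12}I=\tfrac14I-\tfrac s3\Sigma^{-1},
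\]
and the same holds for $W$. Evaluating at a vector $z$ and using $\|Y\|\le1$ gives
\begin{equation}\label{eq:coer}
\|z\|\le4\big(\|Y_Uz\|+s\|\Sigma^{-1}z\|\big),\qquad\|z\|\le4\big(\|Y_Wz\|+s\|\Sigma^{-1}z\|\big).
\end{equation}

\emph{The frame.} Let $E=B-S$. By (F1), the inequality $(\delta/\delta_k)\sqrt{\delta_k}\le s$, and $S(i,i)\le1$, there is an absolute constant $C_1\ge1$ such that $\|E\|\le C_1s$ with probability $1-o(1)$. Take $L=20C_1$. If $m$ eigenvalues are retained, Weyl's inequality shows that $S_{WW}$ has at least $m$ eigenvalues above $s$. Hence $m\le2\kappa$.

Let $N=E_{UW}\hat V$. Then $\|N\|\le C_1s$ and $\|N\|_F^2\le2\kappa C_1^2s^2$. Condition on the split and on a value of $B_{WW}$ with $m\le2\kappa$. The norm of the $i$th row of $N$ is then a convex $1$-Lipschitz function of $(B(i,j))_{j\in W}$, with second moment at most $m\delta/n\le2s$. By (F2) and a union bound, every row has norm at most $\sqrt{2s}+2\sqrt{\log n}\le4\sqrt s$, with probability at least $1-1/n$. On all these events, $Z_0=[\,Y_U,\ N/s\,]$ becomes a frame after division by an absolute constant. It remains to write $\Pi$ and $M$ in the form $Z_0\Gamma Z_0^T$ with $\Gamma$ bounded.

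\emph{The projection.} Put $J=\Sigma Y_W^T\hat V\hat\Lambda^{-1}$. Then
\[
F=Y_UJ+N\hat\Lambda^{-1},\qquad Y_WJ=\hat V-E_{WW}\hat V\hat\Lambda^{-1}.
\]
Each of $N\hat\Lambda^{-1}$, $E_{WW}\hat V\hat\Lambda^{-1}$ and $s\Sigma^{-1}J$ has norm at most $1/20$. The second inequality in \eqref{eq:coer} gives $\|J\|\le5$. For a unit vector $z$ we have $\|Jz\|\ge\|Y_WJz\|\ge19/20$, so the first inequality gives
\[
\|Fz\|\ge\tfrac{19}{80}-\tfrac1{20}-\tfrac1{20}>\tfrac18 .
\]
Since $F=Z_0\binom{J}{s\hat\Lambda^{-1}}$, the matrix $\Pi=F(F^TF)^{-1}F^T$ has the required form.

\emph{The residual.} With $\Upsilon=\Sigma-J\hat\Lambda J^T$, expanding $\hat S$ gives
\[
M=Z_0\begin{pmatrix}\Upsilon/s&-J\\-J^T&-s\hat\Lambda^{-1}\end{pmatrix}Z_0^T .
\]
We must show that $\|\Upsilon\|\le Cs$. First, $\Sigma^{-1}\Upsilon=I-Y_W^T\hat VJ^T$ has norm at most $6$. Second, writing $E'=E_{WW}$,
\[
Y_W\Upsilon Y_W^T=(B_{WW}-\hat V\hat\Lambda\hat V^T)-E'+E'\hat V\hat V^T+\hat V\hat V^TE'-E'\hat V\hat\Lambda^{-1}\hat V^TE' .
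\]
The term in parentheses has eigenvalues in $[-C_1s,Ls]$, so the whole matrix has norm at most $Cs$. Two applications of \eqref{eq:coer} now yield
\[
\|\Upsilon Y_W^T\|\le4(\|Y_W\Upsilon Y_W^T\|+6s)\le Cs,\qquad\|\Upsilon\|\le4(\|Y_W\Upsilon\|+6s)\le Cs .
\]
If $m=0$, the same argument applies with the terms involving $\hat V$ omitted.
\end{proof}

The next lemma compares $\Psi(D)$ with $\|D\|_F^2$.

\begin{lemma}\label{lem:approx}
Work on $\mathcal E_U$. Let $D=D_*^\circ$, where $D_*$ is symmetric and, for some $\beta\ge1$,
\[
\|D_*-D\|_F\le\beta,\qquad-\beta\,QMQ\preceq QD_*Q\preceq\beta\,QMQ .
\]
Put $t=\|D\|_F^2$. Then $0\le\Psi(D)\le t$ and, with constants depending only on $\beta$,
\begin{itemize}
\item[(a)] $t-\Psi(D)\le C\big(1+\min\{d/K^4,\ s/K^2\}\big)$;
\item[(b)] if $t\ge C$, then $\Psi(D)\ge c\,t\min\big\{1,\ K^2\max(\sqrt{t/d},\ t/s)\big\}$.
\end{itemize}
\end{lemma}

\begin{proof}
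For $x=C_0\sin^2\theta$ with $\theta\in[0,\pi/2]$,
\[
\phi(x)=\frac{\sin^2K\theta}{K^2\sin^2\theta}=1-\frac2{K^2}\sum_{j,j'=1}^K\sin^2\{(j-j')\theta\}.
\]
If $K\theta\le\pi/2$, the second form gives $1-\phi(x)\ge cK^2\theta^2$. Otherwise $K\sin\theta\ge K\sin\{\pi/(2K)\}\ge\sqrt2$, and the first form gives $\phi(x)\le1/2$. Thus, on $[0,C_0]$,
\begin{equation}\label{eq:phi}
0\le\phi(x)\le\min\{1,\ C_0/(K^2x)\},\qquad1-\phi(x)\ge c\min\{1,\ K^2x\}.
\end{equation}

Let $x_i$ be the eigenvalues of $QMQ=QS_{UU}Q/s$ on the range of $Q$. They lie in $[0,C_0]$, at most $2d$ of them are nonzero, and their sum is at most $s$. In particular $0\preceq G\preceq I$. Therefore $t-\Psi(D)=\|G^{1/2}DG^{1/2}\|_F^2$ lies in $[0,t]$.

If $-H\preceq H'\preceq H$, then $\|H\|_F^2-\|H'\|_F^2=\tr\{(H-H')(H+H')\}\ge0$. Hence, for $f:[0,C_0]\to[0,1]$ and $H_f=Qf(QMQ)Q$,
\begin{equation}\label{eq:dom}
\|H_fDH_f\|_F^2\le2\beta^2+2\|H_fD_*H_f\|_F^2\le2\beta^2+2\beta^2\sum_ix_i^2f(x_i)^4 .
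\end{equation}
Take $f=\sqrt\phi$. By \eqref{eq:phi}, $\{x\phi(x)\}^2\le\min\{C_0^2/K^4,\ C_0x/K^2\}$, and (a) follows.

For (b), take $f(x)=\ind(x\le y)$ with $y=c\max(\sqrt{t/d},t/s)$. Then $H=H_f$ is a projection. For $c$ small and $t$ large, \eqref{eq:dom} gives
\[
\|HDH\|_F^2\le2\beta^2\{1+\min(2dy^2,sy)\}\le t/2 .
\]
Since $t\le\|HDH\|_F^2+2\tr\{D^2(I-H)\}$, we get $\tr\{D^2(I-H)\}\ge t/4$. By \eqref{eq:phi}, $I-G\succeq c\min(1,K^2y)(I-H)$. Finally, $DGD\succeq0$ and $G\preceq I$ imply $\Psi(D)\ge\tr\{D^2(I-G)\}$. These three inequalities prove (b).
\end{proof}

We now bound the error of the cycle sums. The constraint that indices be distinct is handled by random coloring, a device of \citet{alon}.

\begin{lemma}\label{lem:cycle}
Let $\tilde D$ be $\tilde M$, or $\tilde D_\lambda$ with $\lambda\in[b,1/b]$, and let $D=\E(\tilde D^\circ\mid\mathcal F_U)$. There is a constant $C_2\ge e$, depending only on $b$, such that on $\mathcal E_U$, for $4K\le\log\delta$,
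\[
\E\big(|\hat\Psi_U(\tilde D)-\Psi(D)|\ \big|\ \mathcal F_U\big)\le C_2^K\big(1+\|D\|_F^2/s\big).
\]
\end{lemma}

\begin{proof}
Condition on $\mathcal F_U$, fix the frame $Z$, and put $t=\|D\|_F^2$. The coefficients of $\mathsf T_K(1-2z)$ alternate in sign, so their absolute values sum to $\mathsf T_K(3)\le6^K$. Hence $\sum_w|g_w|\le12^K$. It therefore suffices to prove, for each product in \eqref{eq:Psi}, that
\begin{equation}\label{eq:word}
\E\big|\cyc(M_1+\xi_1,\dots,M_\ell+\xi_\ell)-\tr(M_1\cdots M_\ell)\big|\le C^\ell(1+t/s).
\end{equation}
Here $3\le\ell\le\log\delta$, two of the letters $M_p$ equal $D$, and the others are regular. Diagonal entries do not enter a cycle sum. The noise matrices $\xi_p$ are symmetric, and their off-diagonal entries are centered with variance at most $C/n$. The vectors $(\xi_p(i,j))_{p\le\ell}$ are independent over pairs $i<j$.

\emph{Step 1: coloring.} Give each node independently the color $0$ with probability $1/2$, and each color $p\in\{1,\dots,\ell\}$ with probability $1/(2\ell)$. Let $H_p$ be diagonal, with $H_p(i,i)=2\ell\,\ind(i\text{ has color }p)$. For any set of positions $p$, the expectation of $\prod_pH_p(i_p,i_p)$ is $1$ if the corresponding indices $i_p$ are distinct, and $0$ otherwise.

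Let $\Omega=\max(1,\max_p\|Z^TH_pZ\|)$. Each $Z^TH_pZ$ has mean $Z^TZ\preceq I$ and is a sum of independent positive semidefinite matrices of norm at most $2\ell/s$. By (C.2), $2\ell/s\le1/\log n$. So (F3) gives $\PP(\Omega\ge x)\le2n\ell\,n^{-x}$ for $x\ge e^2$. In that range $x^{2\ell}\le n^{2\log x}\le n^{0.55x}$. Integrating the tail shows that $\gamma=C_0\Omega$ satisfies
\begin{equation}\label{eq:gamma}
\E\gamma^{2\ell}\le C^\ell .
\end{equation}

A \emph{string} $R$ of length $l\ge1$ is a product of $l$ cyclically consecutive letters, with either $I$ or some $H_p$ inserted between neighbors. A matrix inserted between two regular letters enters only through $Z^TH_pZ$ or $Z^TZ$, and so costs a factor of at most $\Omega$. One inserted next to $D$ costs at most $2\ell$. According to the number of copies of $D$ in $R$, we obtain
\begin{equation}\label{eq:string}
\begin{aligned}
&\text{none:}&&\|R\|_F^2\le\gamma^{2l}s,&&\textstyle\max_i|R(i,i)|\le\gamma^l/s;\\
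&\text{one:}&&\|R\|_F^2\le(2\ell)^4\gamma^{2l}t,&&\textstyle\sum_iR(i,i)^2\le(2\ell)^4\gamma^{2l}t/s;\\
&\text{two:}&&\|R\|_F\le\|R\|_*\le(2\ell)^4\gamma^lt,\quad&&\textstyle\sum_i|R(i,i)|\le(2\ell)^4\gamma^lt .
\end{aligned}
\end{equation}
To verify the diagonal bound in the middle line, note that $R=D$ has zero diagonal if $l=1$. If $l\ge2$, one end letter is regular. Then $R$ or $R^T$ equals $ZR'$ with $\|R'\|_F^2\le(2\ell)^4\gamma^{2l}t$, and the bound follows from $\|z_i\|^2\le1/s$.

\emph{Step 2: bias.} Classifying tuples by their first repeated index gives
\[
1-\ind(i_1,\dots,i_\ell\text{ distinct})=\sum_{p<q}\ind(i_1,\dots,i_{q-1}\text{ distinct},\ i_q=i_p).
\]
The pair $(p,q)$ therefore contributes $\E\sum_iH_p(i,i)R(i,i)R'(i,i)$ to $\tr(M_1\cdots M_\ell)-\cyc(M_1,\dots,M_\ell)$, where
\[
R=M_p\prod_{j=p+1}^{q-1}(H_jM_j),\qquad R'=M_q\cdots M_\ell\prod_{j=1}^{p-1}(H_jM_j).
\]
Either one of these strings contains both copies of $D$, or each contains one. In both cases \eqref{eq:string} bounds the sum over $i$ by $(2\ell)^5\gamma^\ell t/s$ in absolute value. By \eqref{eq:gamma}, the total bias is at most $C^\ell t/s$.

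\emph{Step 3: fluctuation.} Expand the noisy cycle sum as $\sum_{\mathcal J}Y_{\mathcal J}$, where $\mathcal J\subseteq\{1,\dots,\ell\}$ is the set of positions at which the noise is chosen. The empty set gives $\cyc(M_1,\dots,M_\ell)$. Since $\ell\ge3$, the $\ell$ node pairs of a cycle are distinct. Two noise monomials are thus uncorrelated unless they use the same set of pairs. If $\mathcal J$ is the full set, each such set of pairs arises from $2\ell$ tuples. The Cauchy--Schwarz inequality within these groups gives $\E Y_{\mathcal J}^2\le2\ell\,n^\ell(C/n)^\ell\le C^\ell$.

Any other nonempty $\mathcal J$ consists of $r\ge1$ maximal arcs, which involve $|\mathcal J|+r$ of the indices. Denote the tuple of these indices by $\mathbf i$. Summing over tuples with distinct entries,
\[
Y_{\mathcal J}=\sum_{\mathbf i}h(\mathbf i)\prod_{p\in\mathcal J}\xi_p(i_p,i_{p+1}),\qquad
h(\mathbf i)=\E\Big[2^{|\mathcal J|+r}\,\ind(\text{all of }\mathbf i\text{ has color }0)\prod_{j=1}^rR_j(a_j,a_j')\Big].
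\]
Here $R_j$ is the string that fills the $j$th gap between arcs, with $H_p$ inserted at each interior index $i_p$, and $a_j,a_j'$ are the indices at its two ends. These ends occupy $2r$ different coordinates of $\mathbf i$. Jensen's inequality gives
\[
\sum_{\mathbf i}h(\mathbf i)^2\le4^\ell\,n^{|\mathcal J|-r}\,\E\prod_j\|R_j\|_F^2 .
\]
A given union of $r$ disjoint paths arises from at most $2^rr!\le(2\ell)^r$ tuples. Hence
\[
\E Y_{\mathcal J}^2\le(2\ell)^r(C/n)^{|\mathcal J|}\sum_{\mathbf i}h(\mathbf i)^2\le C^\ell\,\E\prod_{j=1}^r\frac{2\ell\,\|R_j\|_F^2}n .
\]
Now use \eqref{eq:string} and $2\ell s\le s^2\le n$. A string of length $l$ without $D$ contributes a factor of at most $\gamma^{2l}$. A string with $\nu\in\{1,2\}$ copies of $D$ contributes at most $(2\ell)^9\gamma^{2l}(t/s)^\nu$. The strings contain at most two copies in all, so \eqref{eq:gamma} gives $\E Y_{\mathcal J}^2\le C^\ell(1+t/s)^2$. Summing the square roots over $\mathcal J$ and adding the bias proves \eqref{eq:word}.
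\end{proof}

For $1\le x\le\delta$, the definition of $K(x)$ ensures
\begin{equation}\label{eq:K}
K(x)\asymp\log(ex),\qquad C_2^{K(x)}\le Cx^{1/8},\qquad4K(x)\le\log\delta .
\end{equation}

\subsection{Proof of Theorem \ref{thm:est}(a)}

Take $B=\bar A_k$ and $K=K(\kappa)$. Fix $U$, and condition on $\mathcal F_U$ within $\mathcal E_U$. The inner sum in \eqref{eq:rho} has mean $\|S_{UU}^\circ\|_F^2-\delta\|M^\circ\|_F^2$. Its variance is at most $8\|\hat S\|_F^2\le C\delta^2$, because $\|\hat S\|_F\le\delta+s\|M\|_F$.

By \eqref{eq:M}, Lemma~\ref{lem:approx} applies with $D_*=M$ and $\beta=C_0$, and $\|M^\circ\|_F^2\le Cs$. Together with Lemma~\ref{lem:cycle} and \eqref{eq:K}, this shows that the bracket in \eqref{eq:rho} estimates $\|S_{UU}^\circ\|_F^2$ with conditional mean absolute error at most
\begin{equation}\label{eq:risk}
C\delta\big(\kappa^{1/8}+\min\{d/K^4,\ s/K^2\}\big).
\end{equation}
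We claim that this is at most $C\delta\,\Xi$. Clearly $1\le\kappa^{1/8}\le C\,\Xi$. The minimum in \eqref{eq:risk} is at most $Cd/\log^4(ed)$: if $d\le\delta$ then $K\asymp\log(ed)$, and otherwise $s\le\sqrt d$. It is also at most $Cs/\log^2\delta$: if $d\ge\sqrt s$ then $K\asymp\log\delta$, and otherwise it is below $\sqrt s$. This proves the claim.

The diagonal contributes at most $\delta^2/n\le\delta$ to $\|S\|_F^2$. By \eqref{eq:split}, Lemma~\ref{lem:pilot} and Markov's inequality, $|\hat R_k-\|\bar P_k\|_F^2|\le C\delta\,\Xi$ with probability at least $1-\alpha/3$.

The statistic $\hat I$ estimates $\tr(\bar P_1\bar P_2)$ with bias at most $\delta$ and variance at most $2\delta^2$, so its error obeys the same bound. This settles $\Tn$ and $\Tf$. For $\Ts$, the last function in \eqref{eq:est} is $(C/\delta)$-Lipschitz on $[b^2\delta^2,\delta^2]^2\times[0,\delta^2]$, and this box contains the true values by (C.3). The bound for square roots follows from $|\max(\hat\Theta,0)^{1/2}-\Theta^{1/2}|\le|\hat\Theta-\Theta|^{1/2}$.\qed

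\subsection{Proof of Theorem \ref{thm:test}(a)}

Let $t(\lambda)=\|\bar P_2-\lambda\bar P_1\|_F^2/\delta$. In both problems,
\begin{equation}\label{eq:equiv}
\tfrac14b^2\,\Theta\le\min_{\lambda\in\mathcal L}t(\lambda)\le\Theta .
\end{equation}
This is immediate for equality. For scaling, the right inequality follows by taking $\lambda=\|\bar P_2\|_F/\|\bar P_1\|_F$. The left one follows from (C.3) and the elementary inequality
\begin{equation}\label{eq:unit}
\Big\|\frac P{\|P\|_F}-\frac{P'}{\|P'\|_F}\Big\|_F\le\frac{2\|P-P'\|_F}{\|P\|_F}.
\end{equation}

For $U=V_a^c$, let $D_{\lambda,U}=(\bar P_2-\lambda\bar P_1)_{UU}^\circ/s$. Since $\pm(\bar P_2-\lambda\bar P_1)\preceq(2/b)S$, Lemma~\ref{lem:approx} applies to it with $\beta=2/b$. Every pair of nodes lies in one or two of the three blocks, so
\begin{equation}\label{eq:cover}
t(\lambda)-b^{-2}\le\sum_U\|D_{\lambda,U}\|_F^2\le2t(\lambda).
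\end{equation}

We next make Lemma~\ref{lem:cycle} uniform in $\lambda$. The error $e_U(\lambda)=\hat\Psi_U(\tilde D_\lambda)-\Psi(D_{\lambda,U})$ is a polynomial in $\lambda$ of degree at most two. Put $\omega(\lambda)=1+t(\lambda)/s$. Choose nonrandom $\lambda_0,\lambda_1,\lambda_2\in[b,1/b]$ to maximize $|\det(\lambda_i^j/\omega(\lambda_i))_{0\le i,j\le2}|$. By Cramer's rule,
\[
|e_U(\lambda)|/\omega(\lambda)\le\sum_{i=0}^2|e_U(\lambda_i)|/\omega(\lambda_i)\qquad\text{for all }\lambda\in[b,1/b].
\]
Now apply Lemmas~\ref{lem:pilot} and~\ref{lem:cycle}, \eqref{eq:K}, and Markov's inequality. With probability at least $1-\alpha$, all three events $\mathcal E_U$ occur and
\begin{equation}\label{eq:unif}
\sum_U|e_U(\lambda)|\le C\bar u^{1/8}\{1+t(\lambda)/s\}\qquad\text{for all }\lambda\in\mathcal L .
\end{equation}
We show that the test decides correctly on this event. Note that $\bar u^{1/8}\le s^{1/4}$.

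Under $H_0$, some $\lambda\in\mathcal L$ has $t(\lambda)\le u$. Then $T_u\le2u+C\bar u^{1/8}(1+u/s)\le C_*\bar u$ for a suitable constant $C_*$.

Under $H_1$, every $\lambda\in\mathcal L$ has $t=t(\lambda)\ge C'\psi(u)$, where $C'$ can be made as large as we wish through the constant in $H_1$. By \eqref{eq:cover}, some block has $\|D_{\lambda,U}\|_F^2\ge t/4$. Lemma~\ref{lem:approx}(b) and $\Psi\ge0$ give
\[
\sum_U\Psi(D_{\lambda,U})\ge c\,\zeta,\qquad\zeta=\min\big\{t,\ \max(K^2t^{3/2}/\sqrt d,\ K^2t^2/s)\big\}.
\]
The definition of $\psi$ and $K\asymp\log(e\bar u)$ imply $\zeta\ge cC'\bar u$. Also $\zeta\ge(t/s)\min(s,t)$, so
\[
\bar u^{1/8}\,t/s\le\zeta\max\{s^{-3/4},\ 1/C'\}.
\]
For large $C'$ and $n$, the error in \eqref{eq:unif} is therefore at most half of the lower bound $c\zeta$, and the remaining half exceeds $C_*\bar u$. This holds for every $\lambda\in\mathcal L$, so the test rejects.\qed

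\section{Proofs of the lower bounds}

Fix $P_1=(\delta_1/2n)\one\one^T$, so that only $A_2$ is informative. Given $m\le d-1$ and a law $\pi$ on $[-1,1]$, draw $y_1,\dots,y_m$ from $\pi$ and $\sigma_1,\dots,\sigma_m$ uniformly from $\{\pm1\}^n$, all independently. Set
\begin{equation}\label{eq:prior}
P_2=\frac\delta{2n}\one\one^T+\Delta,\qquad\Delta=\ind\Big(\sum_a|y_a|\le2s\Big)\,\frac s{8n}\sum_{a=1}^my_a\sigma_a\sigma_a^T .
\end{equation}
All entries of $P_2$ lie in $[\delta/4n,3\delta/4n]$. If $\pi$ is supported on $[0,1]$, the pair satisfies (C.1) and (C.3). Let $\PP_\pi$ be the marginal law of $A_2$, and let $\mu_\ell(\pi)=\int y^\ell\,d\pi$.

\begin{lemma}\label{lem:tv}
If $m\int|y|\,d\pi_j\le s/2$ for $j=0,1$, then the indicator in \eqref{eq:prior} equals one with probability $1-o(1)$ under both priors, and
\[
{\rm TV}(\PP_{\pi_0},\PP_{\pi_1})\le m\sum_{\ell\ge3}2^{-\ell}\,|\mu_\ell(\pi_1)-\mu_\ell(\pi_0)|+o(1).
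\]
\end{lemma}

\begin{proof}
Change the laws of $y_1,\dots,y_m$ from $\pi_0$ to $\pi_1$ one at a time. At every stage $\E\exp(\sum_a|y_a|)\le e^{(e-1)s/2}\le e^s$, so $\PP(\sum_a|y_a|>2s-1)\le e^{1-s}$. By (C.2), $me^{1-s}=o(1)$.

Consider the step that changes $y_a$, and condition on all the other pairs $(y_{a'},\sigma_{a'})$. Except on an event of probability at most $e^{1-s}$, we have $\sum_{a'\ne a}|y_{a'}|\le2s-1$. Then $P_2=P'+sy_a\sigma_a\sigma_a^T/(8n)$, where $P'$ is fixed and has entries in $[\delta/4n,3\delta/4n]$.

Let $\mathbb Q$ be the graph law with probability matrix $P'$. For each pair $e=\{i,j\}$, put
\[
\chi_e=\frac{A_2(e)-P'(e)}{P'(e)\{1-P'(e)\}}.
\]
Under $\mathbb Q$ these variables are independent and centered, with variance at most $16n/\delta$. Given $y_a=y$, the density of the law of $A_2$ with respect to $\mathbb Q$ is
\[
\E_\sigma\prod_{i<j}\Big(1+\frac{sy}{8n}\sigma(i)\sigma(j)\chi_{ij}\Big)=\sum_{\ell\ge0}y^\ell f_\ell,\qquad f_\ell=\Big(\frac s{8n}\Big)^\ell\sum_{g\in\mathcal G_\ell}\prod_{e\in g}\chi_e .
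\]
Here $\mathcal G_\ell$ is the set of simple graphs on the $n$ nodes with $\ell$ edges and all degrees even. The key point is that $\mathcal G_1$ and $\mathcal G_2$ are empty.

Every graph in $\mathcal G_\ell$ is an edge-disjoint union of cycles, and there are at most $n^j/j$ cycles of length $j$. So $\sum_\ell|\mathcal G_\ell|z^\ell$ is dominated coefficientwise by $\exp\{\sum_{j\ge1}(nz)^j/j\}=(1-nz)^{-1}$. Thus $|\mathcal G_\ell|\le n^\ell$. By orthogonality,
\[
\E_{\mathbb Q}f_\ell^2\le n^\ell\Big(\frac{\delta}{64n^2}\cdot\frac{16n}\delta\Big)^\ell=4^{-\ell}.
\]
The conditional total variation distance at this step is therefore at most $\sum_{\ell\ge3}2^{-\ell}|\mu_\ell(\pi_1)-\mu_\ell(\pi_0)|$. Average over the conditioning and add up the $m$ steps.
\end{proof}

To treat the three targets together, let $\Theta$ now stand for $\Tf$, $\Ts$ or $\Tn-\delta/4$. Each vanishes when $\Delta=0$.

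\begin{lemma}\label{lem:target}
If $\pi$ is supported on $[0,1]$ and $m\mu_1(\pi)\le s/2$, then
\[
\Theta\ge\frac1{64}\sum_ay_a^2-o_p(1),\qquad\E\,\Theta\le m\mu_2(\pi)+1,\qquad\Theta\ge0 .
\]
\end{lemma}

\begin{proof}
Suppose that the indicator in \eqref{eq:prior} equals one. Then
\[
\frac{\|\Delta\|_F^2}\delta=\frac1{64}\sum_ay_a^2+\frac1{64n^2}\sum_{a\ne a'}y_ay_{a'}(\sigma_a^T\sigma_{a'})^2 .
\]
The second term is nonnegative, and its mean given $(y_a)$ is at most $4s^2/(64n)\le1/16$. Likewise $h=\one^T\Delta\one/n$ is nonnegative, with mean at most $1/4$. We have $\Tf=\|\Delta\|_F^2/\delta$ and $\Tn-\delta/4=\|\Delta\|_F^2/\delta+h$. Finally, $\|\Delta\|_F^2-h^2$ is the squared distance from $P_2$ to the line spanned by $\one\one^T$. So \eqref{eq:equiv} and \eqref{eq:unit} give
\[
(\|\Delta\|_F^2-h^2)/\delta\le\Ts\le16\|\Delta\|_F^2/\delta .
\]
The claims follow, since $h^2/\delta=o_p(1)$ and the indicator equals one with probability $1-o(1)$.
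\end{proof}

\subsection{Proof of Theorem \ref{thm:test}(b)}

We prove the claim for all three choices of $\Theta$. Fix $0<\eta\le2^{-10}$ with $7\eta<1-2\alpha$, and put $u_0=\eta^{-2}$. For any test, the sum of the maximal error probabilities is at least
\begin{equation}\label{eq:fuzzy}
1-{\rm TV}(\PP_{\pi_0},\PP_{\pi_1})-\Pr\nolimits_{\pi_0}\{\Theta>u\}-\Pr\nolimits_{\pi_1}\{\Theta<c\psi(u)\},
\end{equation}
where $\Pr_\pi$ refers to the prior \eqref{eq:prior}. Write $v=\psi(u)-u$.

\emph{Case 1: $u\le u_0$.} Take $m=\min(d-1,\lfloor s^{3/2}\rfloor)$. Let $\pi_0$ and $\pi_1$ be point masses at $0$ and at $\eta m^{-1/3}$. Then $m\mu_1(\pi_1)\le\eta s$, and Lemma~\ref{lem:tv} bounds the total variation distance by $\eta^3+o(1)$. Under $\pi_0$ we have $\Theta=0$. Under $\pi_1$ we have $\Theta\ge\eta^2m^{1/3}/64-o_p(1)$. Since $\psi(u)\le Cu_0m^{1/3}$, expression \eqref{eq:fuzzy} exceeds $2\alpha$ for small $c$.

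\emph{Case 2: $u>u_0$ and $v\ge u$.} Put $K=\lceil\log_2(2u)\rceil\le2\log(eu)$ and $z_0=u/(4K^2v)$. Let $z_0<z_1<\dots<z_K=1$ be the points of $[z_0,1]$ at which
\[
q(y)=\mathsf T_K\Big(\frac{1+z_0-2y}{1-z_0}\Big)
\]
takes the values $q(z_j)=(-1)^j$. The Lagrange weights $w_j=\prod_{i\ne j}z_i/(z_i-z_j)$ satisfy $\sum_jw_jp(z_j)=p(0)$ for every polynomial $p$ of degree at most $K$. The sign of $w_j$ is $(-1)^j$. Taking $p=1$ and $p=q$ gives $\sum_jw_j=1$ and
\[
\sum_j|w_j|=q(0)=\cosh\big(2K\operatorname{artanh}\sqrt{z_0}\big)\le1+4K^2z_0=1+u/v .
\]
The inequality uses $K\sqrt{z_0}\le1/2$, together with $\operatorname{artanh}x\le1.1x$ on $[0,1/2]$ and $\cosh x\le1+0.6x^2$ on $[0,1.1]$. The positive and negative parts therefore satisfy
\[
1\le\sum_jw_j^+\le2,\qquad\sum_jw_j^-\le u/(2v).
\]

Take $m=d-1$. Let $\pi_1$ put mass $\eta vw_j^+/(mz_j^2)$ at each $z_j$ and the remaining mass at $0$. Define $\pi_0$ in the same way from $w_j^-$. The definition of $\psi$ gives $K^4v^3\le16du^2$ and $K^2v^2\le4su$. Hence, for either law, the mass away from zero is at most
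\[
\frac{2\eta v}{mz_0^2}=\frac{32\eta K^4v^3}{mu^2}\le2^{10}\eta\le1,
\]
and
\[
m\mu_1\le\frac{2\eta v}{z_0}=\frac{8\eta K^2v^2}u\le32\eta s\le s/2 .
\]
So both are probability laws to which Lemmas~\ref{lem:tv} and~\ref{lem:target} apply.

We have $m\{\mu_\ell(\pi_1)-\mu_\ell(\pi_0)\}=\eta v\sum_jw_jz_j^{\ell-2}$, which vanishes for $3\le\ell\le K+2$. For larger $\ell$, the identity $\sum_jw_jz_j=0$ bounds its absolute value by
\[
\eta v\sum_j|w_j|z_j=2\eta v\sum_jw_j^-z_j\le\eta u .
\]
Thus the total variation distance is at most $\eta u2^{-K}+o(1)\le\eta+o(1)$.

Under $\pi_0$ we have $m\mu_2\le\eta u$. Lemma~\ref{lem:target} and Markov's inequality give $\Pr_{\pi_0}\{\Theta>u\}\le\eta+1/u_0\le2\eta$. Under $\pi_1$, the sum $\sum_ay_a^2$ has mean at least $\eta v$ and variance at most its mean. By Chebyshev's inequality, it falls below $\eta v/2$ with probability at most $4/(\eta v)\le4\eta$. Since $\psi(u)\le2v$, Lemma~\ref{lem:target} gives $\Pr_{\pi_1}\{\Theta<\eta\psi(u)/400\}\le4\eta+o(1)$. For $c\le\eta/400$, expression \eqref{eq:fuzzy} is therefore at least $1-7\eta-o(1)>2\alpha$.

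\emph{Case 3: $u>u_0$ and $v<u$.} Here $c\psi(u)\le u$ for $c\le1/2$. Fix $\sigma\in\{\pm1\}^n$ with $|\one^T\sigma|\le1$, and consider $P_2=(\delta/2n)(\one\one^T+z\sigma\sigma^T)$ for $0\le z\le1/2$. Each target is continuous in $z$, vanishes at $z=0$, and is at least $\delta/16$ at $z=1/2$. Some $z$ therefore gives $\Theta=u$. This pair belongs to both hypotheses, so the error probabilities sum to at least one.\qed

\subsection{Proof of Theorem \ref{thm:est}(b)}

Let $c\le1/2$ be the constant from the preceding proof. Put $\theta=(c/4)^3$ and $u=\theta\,\Xi$, so that $u\le\delta/16$. Since $\bar u\le\min(d,s)$, we have $\log(e\bar u)\le\min\{\log(ed),\log\delta\}$. Consequently
\[
\psi(u)\ge\min\{(\Xi u^2)^{1/3},\ (\Xi u)^{1/2}\}=\theta^{-1/3}u,
\]
that is, $c\psi(u)\ge4u$. Suppose that some estimator had error at most $u$ with probability at least $1-\alpha$ at every pair. Rejecting when it exceeds $2u$ would test $\Theta\le u$ against $\Theta\ge4u$ with both errors at most $\alpha$. This contradicts the preceding proof. The same argument rules out estimating $\Theta^{1/2}$ with error $\sqrt u/3$.\qed

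\subsection{Proof of the claim in Remark \ref{rem:indef}}\label{sec:indef}

In \eqref{eq:prior}, take $m=d-1$. Let $\pi_0$ be the point mass at $0$, and let $\pi_1$ be uniform on $\pm\eta m^{-1/4}$, with $\eta$ as above. Since $d\le\delta^{2/3}$, we have $m\int|y|\,d\pi_1\le\eta s$. The third moment of $\pi_1$ vanishes, so Lemma~\ref{lem:tv} bounds the total variation distance by $\eta^4+o(1)$. In the expansion of $\|\Delta\|_F^2/\delta$ from Lemma~\ref{lem:target}, the first term equals $\eta^2\sqrt m/64$. The second has mean absolute value at most $m/n\le n^{-1/3}$ times the first. Thus $\Tf\ge\eta^2\sqrt m/128$ with probability $1-o(1)$ under $\pi_1$, and the claim follows as in \eqref{eq:fuzzy}.\qed

\end{document}
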